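# Drift and Iterate Convergence of Zeroth-Order Primal–Dual Algorithms for Distributed Optimization with Nonunique Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed zeroth-order algorithms reach the optimal value under the Polyak–Łojasiewicz (P–Ł) condition, which allows a continuum of minimizers. We ask whether the agents settle on one of them. For a primal–dual algorithm with any fixed finite-difference estimator of order $q$, we prove that the iterates converge on all sufficiently smooth P–Ł problems if and only if the exploration parameters satisfy $\sum_k\delta_k^q<\infty$. For forward differences, we derive the differential equation by which the agents drift along the optimal set. It is driven by the diagonal of the Hessian, and the graph enters through the pseudoinverse of its Laplacian. We then show that this drift is universal: convex costs can produce any compactly supported smooth flow, including periodic and chaotic ones. Finally, we show that alternating the sign of the difference relaxes the requirement from summable to square-summable parameters with no additional sampling or communication, and that no sign pattern does better.

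## I. Introduction

In distributed optimization, agents minimize the average of their private costs by communicating with neighbors. Linear convergence was first proved in settings with a unique minimizer, as for EXTRA [2]. Many problems, such as underdetermined least squares, have a continuum of minimizers. The P–Ł condition [3] covers such problems, and Yi, Zhang, Yang, Chai, and Johansson [1] showed that it gives linear convergence of a distributed primal–dual algorithm.

When gradients are unavailable, they are replaced by finite differences with an exploration parameter $\delta_k$. In dimension $p$, Tang, Zhang, and Li [4] used central differences, which need $2p$ samples. Yi et al. [1] obtained matching guarantees from forward differences, which need $p+1$. Their $\mathcal O(1/T)$ stationarity bound requires $\sum_k\delta_k^2<\infty$, and their linear rate requires geometrically decaying $\delta_k$. Slow decay matters in practice because evaluation errors are amplified by $1/\delta_k$.

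The combination of forward differences and nonunique minimizers in [1] raises a question that bounds on values and gradients do not answer. *Once the agents have reached the optimal set, do they stop, and if not, how do they move?*

The closest results give sufficient conditions for stopping. Kozak et al. [5] proved iterate convergence for centralized forward differences on convex costs with $\delta_k=k^{-r}$, $r>1$. Under the P–Ł condition, they proved convergence of the values for every $r>0$, and deduced iterate convergence when the minimizer is unique and $r>1/2$. Under the Kurdyka–Łojasiewicz condition, summable errors [6] and adaptively chosen parameters [7] also give iterate convergence. Error bounds for higher-order formulas are surveyed in [8]. On the motion among minimizers, Zhang et al. [9] showed that the randomized two-point estimator favors a small Hessian trace. To our knowledge, neither an exact convergence criterion nor the motion caused by a deterministic estimator has been determined. TABLE I summarizes the comparison.

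**TABLE I. Comparison with related zeroth-order results.**

| Reference | Costs | Samples | Exploration parameter | Conclusion |
|---|---|---|---|---|
| [4] | Smooth; P–Ł | $2p$ | Square-summable; geometric | Stationarity; linear rate |
| [1] | Smooth; P–Ł | $p+1$ | Square-summable; geometric | Stationarity; linear rate |
| [5] | Convex | At most $p+1$ | $k^{-r}$, $r>1$ | Iterates converge |
| [9] | Convex | Two, random | Small constant | Nearly minimal Hessian trace |
| Theorem 1 | P–Ł | Any fixed stencil of order $q$ | Decreasing to zero | Iterates always converge iff $\sum\delta_k^q<\infty$ |
| Theorem 3 | Convex and P–Ł | $p+1$ | $\delta_0/(k+1)$ | Iterates trace a prescribed flow |
| Theorem 4 | P–Ł, Lipschitz Hessians | $p+1$, alternating sign | Square-summable | Iterates converge |

Our main contributions are the drift equation (Theorem 2) and its universality (Theorem 3). They show that, in contrast to the randomized estimator of [9], forward differences have no implicit regularizer in general. They also show that changing only the graph can turn convergence into permanent oscillation. Theorem 1 gives the exact convergence criterion for every fixed estimator, and Theorem 4 improves on it by varying the estimator in time.

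Several tools are classical. Reduction to an attracting manifold of equilibria goes back to [10], [11], and was applied to stochastic gradient descent in [12]. Our infinite-horizon argument adapts the shadowing argument of [13], and Theorem 4 uses an averaging transformation [14]. Other pathologies of smooth convex optimization appear in [15].

Sections II and III give preliminaries and assumptions. Sections IV–VI state the results, Section VII gives examples, and Section VIII concludes. The appendix contains the proofs.

**Notations.** For $\boldsymbol x=\operatorname{col}(x_1,\dots,x_n)\in\mathbb R^{np}$, write $\bar x=\frac1n\sum_ix_i$. The vector of diagonal entries of $H$ is $\operatorname{dg}H$. The closed ball of radius $r$ about the origin is $B_r$, and $\mathbf e_1,\dots,\mathbf e_p$ is the standard basis. Constants $C$ may change between occurrences and never depend on the iteration index.

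## II. Preliminaries

### A. Graph Laplacian

Let $L$ be the Laplacian of a connected weighted undirected graph on $n$ vertices. Let $\rho_2$ be its smallest positive eigenvalue and $L^\dagger$ its pseudoinverse. Put $\boldsymbol L=L\otimes I_p$, $\boldsymbol Q=L^\dagger\otimes I_p$, and $\boldsymbol K=(I_n-\frac1n\mathbf 1\mathbf 1^\top)\otimes I_p$. Then $\boldsymbol Q\boldsymbol L=\boldsymbol K$ and $\|\boldsymbol Q\|=1/\rho_2$.

### B. Polyak–Łojasiewicz Condition

A function $f$ with minimum $f^*$ and nonempty optimal set $\mathbb X^*$ satisfies the P–Ł condition with constant $\nu>0$ if $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$ for all $x$.

**Lemma 1** ([3]; [16, Proposition 2.2, Theorem 2.16, Corollary 2.17]). *Let $f$ have a Lipschitz gradient and satisfy the P–Ł condition. Then $f(x)-f^*\ge\frac\nu2\operatorname{dist}(x,\mathbb X^*)^2$ for all $x$. If $f$ is $C^\infty$ near $y\in\mathbb X^*$, then $\mathbb X^*$ is a $C^\infty$ submanifold near $y$, with tangent space $\ker\nabla^2f(y)$.*

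### C. Deterministic Gradient Estimators

A *stencil* consists of distinct nodes $\omega_1,\dots,\omega_N\in\mathbb R^p$ and weights $c_1,\dots,c_N\in\mathbb R^p$ with $\sum_jc_j=0$ and $\sum_jc_j\omega_j^\top=I_p$. It defines the estimator
$$\hat\nabla g(x,\delta)=\frac1\delta\sum_{j=1}^Ng(x+\delta\omega_j)c_j .$$
This is exact for affine $g$. Hence, if $\nabla g$ is Lipschitz,
$$\|\hat\nabla g(x,\delta)-\nabla g(x)\|\le C|\delta|.\tag{1}$$

**Definition 1.** The *order* of a stencil is the largest $q$ for which some point $a$, called a *center*, satisfies $\sum_jg(\omega_j)c_j=\nabla g(a)$ for all polynomials $g$ of degree at most $q$.

The following elementary count is included for completeness.

**Lemma 2.** *A stencil of order $q$ has $N\ge qp$ nodes.*

Central differences therefore have order exactly 2. The forward difference used in [1] is
$$\hat\nabla g(x,\delta)=\frac1\delta\sum_{l=1}^p\big(g(x+\delta\mathbf e_l)-g(x)\big)\mathbf e_l.\tag{2}$$
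For $p\ge2$ it has order 1. Indeed, exactness for the squared coordinates forces $a=\frac12\mathbf 1$, and exactness then fails for the product of two coordinates.

## III. Problem Formulation and Assumptions

A network of $n\ge2$ agents minimizes $f=\frac1n\sum_if_i$ on $\mathbb R^p$, $p\ge2$. Fix $L_f>0$ and put $\tilde f(\boldsymbol x)=\sum_if_i(x_i)$.

**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** Each $\nabla f_i$ is $L_f$-Lipschitz, $\mathbb X^*$ is nonempty, and $f$ satisfies the P–Ł condition.

A *problem* is a family $(f_i)$ satisfying Assumption 2. It is *regular* if each $f_i$ is $C^\infty$ with bounded derivatives of every order at least two.

The first-order algorithm of [1] iterates the map
$$T(\boldsymbol x,\boldsymbol v)=\big(\boldsymbol x-\eta(\alpha\boldsymbol L\boldsymbol x+\beta\boldsymbol v+\nabla\tilde f(\boldsymbol x)),\ \boldsymbol v+\eta\beta\boldsymbol L\boldsymbol x\big)$$
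on $\mathcal Z=\{z=(\boldsymbol x,\boldsymbol v):\sum_iv_i=0\}$, with $\alpha,\beta,\eta>0$. Each $y\in\mathbb X^*$ gives a fixed point
$$\iota(y)=\big(\mathbf 1\otimes y,\ -\beta^{-1}\nabla\tilde f(\mathbf 1\otimes y)\big).$$
Let $\mathcal Z^*=\iota(\mathbb X^*)$, $d(z)=\operatorname{dist}(z,\mathcal Z^*)$, and
$$\hat V(z)=\|\boldsymbol K\boldsymbol x\|^2+\|\boldsymbol K(\boldsymbol v+\beta^{-1}\nabla\tilde f(\mathbf 1\otimes\bar x))\|^2+n(f(\bar x)-f^*).$$

**Assumption 3.** The parameters satisfy $\beta^2\rho_2\ge2L_f^2$. For every problem, there are $C$ and $\theta\in(0,1)$ such that $\hat V(T^kz)\le C\theta^{2k}\hat V(z)$ for all $z\in\mathcal Z$ and $k\ge0$.

**Remark 1.** Assumption 3 holds for all parameters allowed in [1, Theorem 1], which include those allowed in [1, Theorem 3]. Those conditions imply $\beta>\max\{1,2L_f^2/\rho_2\}$, and the bound on $\hat V$ is established in the proof of [1, Theorem 2]. For example, one may take $\alpha=2\beta$, with $\beta$ large and then $\eta$ small, depending only on $L$ and $L_f$.

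## IV. Zeroth-Order Algorithm with a Fixed Stencil

### A. Algorithm Description

Given a stencil and $z_0\in\mathcal Z$, the agents run
$$\begin{aligned}x_{i,k+1}&=x_{i,k}-\eta\Big(\alpha\sum_jL_{ij}x_{j,k}+\beta v_{i,k}+\hat\nabla f_i(x_{i,k},\delta_k)\Big),\\ v_{i,k+1}&=v_{i,k}+\eta\beta\sum_jL_{ij}x_{j,k}.\end{aligned}\tag{3}$$
With the estimator (2), this is Algorithm 2 of [1] with a common exploration parameter. Throughout, $\delta_k$ is positive and nonincreasing.

### B. Convergence Analysis

If $\delta_k\to0$, then (1) and Lemma 3 in the appendix give $d(z_k)\to0$. The agents thus reach consensus and the optimal value. Convergence of the iterates is a stronger requirement.

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold, the stencil has order $q$, and $\delta_k\to0$.*

*(i) If $\sum_k\delta_k^q<\infty$, then for every regular problem and initial state, all $x_{i,k}$ converge to a common minimizer. If $\sum_k\delta_k<\infty$, regularity is not needed.*

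*(ii) There is a regular problem, depending only on the stencil and $L_f$, for which $\boldsymbol x_k$ converges from no initial state whenever $\sum_k\delta_k^q=\infty$.*

*Proof:* See Appendix B.

**Remark 2.** Part (i) is a summable-error argument in the spirit of [5], [6]. Part (ii) shows that it cannot be improved for any stencil. In particular, the square-summability condition of [1], [4] is exactly the criterion for central differences. By Lemma 2, it is insufficient for every fixed stencil with fewer than $2p$ nodes.

## V. Drift of the Forward-Difference Algorithm

In this section, (3) uses the estimator (2).

### A. Drift Equation

Let $\mathcal M$ be the set of minimizers near which all $f_i$ are $C^\infty$. It is a manifold by Lemma 1. For $y\in\mathcal M$, let $P(y)$ be the orthogonal projection onto $\ker\nabla^2f(y)$, and define
$$G(y)=I_p-\frac1{n\beta^2}\sum_{i,j}L^\dagger_{ij}\,P(y)\nabla^2f_i(y)\nabla^2f_j(y)P(y),$$
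$$b(y)=-\tfrac12G(y)^{-1}P(y)\operatorname{dg}\nabla^2f(y).\tag{4}$$
Assumption 3 gives $\frac12I_p\preceq G\preceq I_p$. Since $G$ commutes with $P$, the field $b$ is tangent to $\mathcal M$. Let $\varphi_\tau$ be its flow, and put $\tau_k=\eta\sum_{j<k}\delta_j$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(i) For every compact $\mathcal K\subset\mathcal M$ and $S>0$, there are $\varepsilon_0,C>0$ with the following property. If $\varphi_\tau(y)\in\mathcal K$ for $0\le\tau\le S$, and $\varepsilon:=\delta_0+\|z_0-\iota(y)\|\le\varepsilon_0$, then*
$$\|z_k-\iota(\varphi_{\tau_k}(y))\|\le C\varepsilon\qquad\text{whenever }\tau_k\le S.$$

*(ii) If $\delta_k\to0$, $\sum_k\delta_k=\infty$, and $\boldsymbol x_k\to\mathbf 1\otimes y$ with $y\in\mathcal M$, then $\operatorname{dg}\nabla^2f(y)\in\operatorname{range}\nabla^2f(y)$.*

*Proof:* See Appendix C.

**Remark 3.** Part (i) allows constant $\delta_k=\delta$ and can be applied from any iteration onward. Where $b\ne0$, the agents move a distance of order one in order $1/(\eta\delta)$ iterations. Reducing $\delta$ slows the drift without changing its leading-order path. The field $b$ does not depend on $\alpha$ or $\eta$, and $G=I_p$ when the local costs are identical.

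### B. Universality

The next theorem shows that neither convexity nor the P–Ł condition restricts this motion.

**Theorem 3.** *Let $Y$ be a $C^\infty$ vector field on $\mathbb R^m$ that vanishes outside $B_1$, and let $\psi_\tau$ be its flow. There are a linear isometry $E:\mathbb R^m\to\mathbb R^{4m}$, a number $\kappa>0$, and a convex coercive function $f$ such that the following hold for $f_1=\dots=f_n=f$.*

*(i) Assumption 2 holds and $\mathbb X^*=E(B_4)$. For $\|u\|<4$, we have $Eu\in\mathcal M$ and $b(Eu)=\kappa EY(u)$.*

*(ii) Suppose that Assumptions 1 and 3 hold, and let $\delta_k=\delta_0/(k+1)$ with $\delta_0$ sufficiently small. For every $u\in B_1$, there is an initial state with identical $x_{i,0}$ and $\boldsymbol v_0=0$ such that*
$$\max_i\|x_{i,k}-E\psi_{\kappa\tau_k}(u)\|\le\frac{C\delta_0}{\sqrt{k+1}}\qquad\text{for all }k\ge0.$$

*Proof:* See Appendix D.

**Remark 4.** The sequence in (ii) is square-summable, as required in [1, Theorem 3], and $\tau_k\to\infty$. The iterates therefore trace the entire prescribed forward orbit with vanishing error, while their values converge to the optimum. The orbit may, for instance, lie on a rescaled Lorenz attractor. Since periodic orbits occur, there is in general no function that strictly decreases along the drift. With identical agents, (3) is forward-difference gradient descent, so the conclusion holds for that method too.

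**Corollary 1.** *Under Assumptions 1 and 3, the following hold.*

*(i) There are a convex problem on $\mathbb R^8$, a circle, and a nonempty open set of initial states with this property. For every sequence $\delta_k\to0$ with $\sum_k\delta_k=\infty$ and $\delta_0$ small enough, the accumulation set of each $x_{i,k}$ is that circle.*

*(ii) Every nonempty compact connected subset of $B_{1/4}\subset\mathbb R^m$ is isometric to the accumulation set of $x_{i,k}$ in some run on a convex problem, with $\delta_k=\delta_0/(k+1)$.*

*(iii) Take any two distinct connected weighted graphs on the same vertices, and parameters satisfying Assumption 3 for both. There are a problem, an initial state, and a square-summable sequence $\delta_k$ for which the iterates converge on one graph, and are bounded but not convergent on the other.*

*Proof:* See Appendix E.

## VI. Sign-Alternating Zeroth-Order Algorithm

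### A. Algorithm Description

The leading error of (2) is odd in $\delta$. Random signs cancel it in expectation [5, Remark 4.2]. Algorithm 1 cancels it deterministically, and still uses $p+1$ samples and one transmitted vector per agent and iteration.

> **Algorithm 1: Sign-Alternating Zeroth-Order Primal–Dual Algorithm**
>
> **Input:** $\alpha,\beta,\eta$, $\{\delta_k\}$, and $x_{i,0}$. Set $v_{i,0}=0$.
>
> At iteration $k=0,1,\dots$, each agent $i$:
> 1. sets $\sigma_k=(-1)^k\delta_k$;
> 2. exchanges $x_{i,k}$ with its neighbors;
> 3. evaluates $f_i$ at $x_{i,k}$ and at $x_{i,k}+\sigma_k\mathbf e_l$ for $l=1,\dots,p$;
> 4. applies (3) with the estimator (2) and with $\sigma_k$ in place of $\delta_k$.

### B. Convergence Analysis

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold.*

*(i) If $\sum_k\delta_k^2<\infty$, then for every problem with globally Lipschitz Hessians $\nabla^2f_i$ and every initial state, the iterates of Algorithm 1 converge to a common minimizer.*

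*(ii) For $p\ge3$, there is a regular convex problem on which every run is unbounded whenever $\sigma_k\to0$ and $\sum_k\sigma_k^2=\infty$. This holds for any choice of the signs of $\sigma_k$.*

*Proof:* See Appendix F.

**Remark 5.** Algorithm 1 obtains with $p+1$ samples a guarantee for which any fixed stencil needs $2p$.

## VII. Examples

The following examples are exact calculations.

**Example 1.** Let $f_i(x)=\frac12([x]_1-[x]_2)^2$ on $\mathbb R^2$. The two components of (2) sum to $\delta$, so
$$\mathbf 1^\top\bar x_k=\mathbf 1^\top\bar x_0-\eta\sum_{j<k}\delta_j .$$
For $\delta_k=1/(k+1)$, this tends to $-\infty$. Under Algorithm 1, it converges to $\mathbf 1^\top\bar x_0-\eta\ln2$.

**Example 2.** Let the $f_i$ be quadratic, with $f(x)=\frac12\|Ax-h\|^2$, $A\in\mathbb R^{m\times p}$, and $m<p$. Suppose that $\delta_k\to0$ is not summable. By Theorem 2(ii), convergence requires the vector of squared column norms of $A$ to lie in the row space of $A$. For $A=[I_m,\,2\mathbf e_1,\,0]$, that vector and the rows are linearly independent. The same then holds for almost every $A$, because a nonzero polynomial minor vanishes only on a null set. Thus the iterates fail to converge for almost every underdetermined least-squares problem.

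## VIII. Conclusions

We determined when a finite-difference primal–dual algorithm converges to a single minimizer, and described its motion under forward differences when it does not. That motion can follow any compactly supported smooth flow, and alternating the sign removes its leading term. Our results assume exact function values, a common exploration parameter, and a fixed undirected graph. Tracing an arbitrary orbit for all time is proved only for harmonic $\delta_k$. Noisy evaluations and time-varying graphs remain open.

## Appendix

### A. Useful Lemmas

*Proof of Lemma 2:* Translate the center to $0$, and choose a linear form $\lambda$ that vanishes at no nonzero node. If $qp>N$, there are linear forms $\ell_1,\dots,\ell_q$, not all zero, such that $\sum_r\lambda^{r-1}\ell_r$ vanishes at every node. Let $s$ be the first index with $\ell_s\neq0$. Then $g=\sum_{r\ge s}\lambda^{r-s}\ell_r$ also vanishes at every node. It has degree at most $q$ and $\nabla g(0)\ne0$, contradicting exactness. ∎

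**Lemma 3.** *Suppose that Assumptions 1–3 hold. Let $z_{k+1}=Tz_k+\boldsymbol w_k$ in $\mathcal Z$, and write $d_k=d(z_k)$. There are $C$ and $\vartheta\in(0,1)$, independent of the sequence, such that*
$$d_k\le C\Big(\vartheta^kd_0+\sum_{j<k}\vartheta^{k-1-j}\|\boldsymbol w_j\|\Big),\tag{5}$$
$$\sum_{j\le k}d_j^s\le C\Big(d_0^s+\sum_{j<k}\|\boldsymbol w_j\|^s\Big),\qquad s=1,2.\tag{6}$$
*If $\sum_k\|\boldsymbol w_k\|<\infty$, then $z_k$ converges to a point of $\mathcal Z^*$.*

*Proof:* The Lipschitz gradients give $\hat V(z)\le C\|z-\iota(y)\|^2$ for every $y\in\mathbb X^*$. For the reverse bound, let $y$ be a minimizer nearest to $\bar x$. The vector $\boldsymbol v+\beta^{-1}\nabla\tilde f(\mathbf 1\otimes y)$ has mean zero, so $\boldsymbol K$ fixes it. Lemma 1 then gives
$$\|z-\iota(y)\|^2\le C\big(\hat V(z)+\|\bar x-y\|^2\big)\le C\hat V(z).$$
The map $T$ is Lipschitz and fixes $\mathcal Z^*$ pointwise. With Assumption 3, we obtain
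$$d(T^kz)\le C\theta^kd(z),\qquad\|Tz-z\|\le Cd(z).\tag{7}$$

Choose $h$ with $C\theta^h\le\frac12$. For $s\le h$, Lipschitz continuity gives $\|z_{k+s}-T^sz_k\|\le C\sum_{j=k}^{k+s-1}\|\boldsymbol w_j\|$. Hence
$$d_{k+h}\le\tfrac12d_k+C\sum_{j=k}^{k+h-1}\|\boldsymbol w_j\|,$$
and $d_s\le C(d_0+\sum_{j<s}\|\boldsymbol w_j\|)$ for $s<h$. Iterating yields (5) with $\vartheta=2^{-1/h}$. Young's convolution inequality yields (6). The last claim follows from (6), the bound $\|z_{k+1}-z_k\|\le Cd_k+\|\boldsymbol w_k\|$, and the closedness of $\mathcal Z^*$. ∎

The next lemma assigns to each state a minimizer that the exact iteration changes only to second order.

**Lemma 4.** *Suppose that Assumptions 1–3 hold. There is a smooth map $\Pi$ from a neighborhood of $\iota(\mathcal M)$ in $\mathcal Z$ to $\mathcal M$, with $\Pi\circ\iota=\mathrm{id}$. For each compact $\mathcal K\subset\mathcal M$, there are $\varrho,C>0$ with the following property. Let $\operatorname{dist}(z,\iota(\mathcal K))\le\varrho$, $\|\boldsymbol e\|\le\varrho$, and $z^+=Tz-\eta(\boldsymbol e,0)$. Then $y=\Pi z$ and $y^+=\Pi z^+$ are defined, and*
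$$\|z-\iota(y)\|\le Cd(z),\qquad\|z^+-\iota(y^+)\|\le Cd(z^+),\tag{8}$$
$$\|y^+-y+\eta G(y)^{-1}P(y)\bar e\|\le C\big(d(z)^2+\|\boldsymbol e\|^2\big).\tag{9}$$

*Proof:* For $y\in\mathcal M$, let $J=\operatorname{col}(\nabla^2f_1(y),\dots,\nabla^2f_n(y))\in\mathbb R^{np\times p}$. Then $\|J\|^2\le nL_f^2$ and $G=I_p-PJ^\top\boldsymbol QJP/(n\beta^2)$. Define a linear map on $\mathcal Z$ by
$$\Lambda_y(\boldsymbol\xi,\boldsymbol\zeta)=G^{-1}P\Big(\bar\xi+\frac1{n\beta}J^\top\boldsymbol Q\boldsymbol\zeta\Big).$$
For a tangent vector $t$, we have $D\iota(y)t=(\mathbf 1\otimes t,-Jt/\beta)$, so $\Lambda_yD\iota(y)t=t$. Moreover,
$$(DT(\iota(y))-I)(\boldsymbol\xi,\boldsymbol\zeta)=\big(-\eta(\alpha\boldsymbol L\boldsymbol\xi+\beta\boldsymbol\zeta+\nabla^2\tilde f(\mathbf 1\otimes y)\boldsymbol\xi),\ \eta\beta\boldsymbol L\boldsymbol\xi\big).$$
The first component has mean $-\eta J^\top\boldsymbol\xi/n$. Applying $\Lambda_y$ and using $\boldsymbol Q\boldsymbol L=\boldsymbol K$ gives
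$$-\frac\eta nG^{-1}PJ^\top(I-\boldsymbol K)\boldsymbol\xi=-\eta G^{-1}P\nabla^2f(y)\bar\xi=0.\tag{10}$$

Let $\pi$ be the nearest-point projection onto $\mathcal M$. It is smooth near $\mathcal M$, with $D\pi=P$ on $\mathcal M$. Set
$$\Pi z=\pi\Big(\pi(\bar x)+\Lambda_{\pi(\bar x)}\big(z-\iota(\pi(\bar x))\big)\Big).$$
Then $\Pi\circ\iota=\mathrm{id}$. Since $\Lambda_yD\iota(y)$ is the identity on the tangent space, the chain rule gives $D\Pi(\iota(y))=\Lambda_y$. By (10), $\Pi\circ T-\Pi$ and its derivative vanish on $\iota(\mathcal M)$.

For small $\varrho$, the points of $\mathcal Z^*$ nearest to $z$ and $z^+$ lie in a fixed compact subset of $\iota(\mathcal M)$. Near that subset, $\Pi$ and $T$ have bounded first and second derivatives. The Lipschitz map $\iota\circ\Pi$ fixes these nearest points, which gives (8). Taylor's theorem gives
$$\Pi Tz-\Pi z=\mathcal O(d(z)^2),$$
$$\Pi z^+-\Pi Tz=-\eta\Lambda_y(\boldsymbol e,0)+\mathcal O\big(d(z)\|\boldsymbol e\|+\|\boldsymbol e\|^2\big).$$
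Since $\Lambda_y(\boldsymbol e,0)=G^{-1}P\bar e$, adding these proves (9). ∎

### B. Proof of Theorem 1

(i) If $\sum_k\delta_k<\infty$, apply (1) and Lemma 3.

For a regular problem, let $a$ be a center. Put $\omega_j'=\omega_j-a$ and $z_k'=z_k+\delta_k(\mathbf 1\otimes a,0)$. Since $\boldsymbol L(\mathbf 1\otimes a)=0$, we have $z_{k+1}'=Tz_k'-\eta(\boldsymbol e_k,0)$, where
$$e_{i,k}=\frac1{\delta_k}\sum_jf_i(x_{i,k}'+\delta_k\omega_j')c_j-\nabla f_i(x_{i,k}')+\frac{\delta_k-\delta_{k+1}}\eta a.$$
Define
$$\mathcal Dg(x)=\frac1{(q+1)!}\sum_j\nabla^{q+1}g(x)[\omega_j',\dots,\omega_j']\,c_j.$$
Taylor's theorem and Definition 1 give
$$e_{i,k}=\delta_k^q\,\mathcal Df_i(x_{i,k}')+\mathcal O\big(\delta_k^{q+1}+\delta_k-\delta_{k+1}\big).\tag{11}$$
Each $\mathcal Df_i$ is bounded, so the errors are summable when $\sum_k\delta_k^q<\infty$. By Lemma 3, $z_k'$ converges to a point of $\mathcal Z^*$, and so does $z_k$.

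(ii) We first construct a regular problem with $f_i=f$, and orthonormal vectors $w,t$, such that
$$\mathbb X^*=w^\perp,\qquad t^\top\mathcal Df(y)\ne0\quad\text{for all }y\in\mathbb X^*.\tag{12}$$
Let $\mathcal E(w)=\sum_j(w^\top\omega_j')^{q+1}c_j$. Powers of linear forms span the homogeneous polynomials of degree $q+1$, so maximality of $q$ implies $\mathcal E\not\equiv0$.

*Case 1: $t^\top\mathcal E(w)\ne0$ for some orthonormal $w,t$.* Choose a smooth $g$ with $g(0)=g'(0)=0$ and $g^{(q+1)}(0)\ne0$. Require that $g''$ take values in $[L_f/2,L_f]$ and be constant outside a compact set. Then $f(x)=g(w^\top x)$ is regular. On $w^\perp$ we have $\mathcal Df=g^{(q+1)}(0)\mathcal E(w)/(q+1)!$, which gives (12).

*Case 2: $\mathcal E(w)$ is parallel to $w$ for every $w$.* The identities $[w]_l[\mathcal E]_1=[w]_1[\mathcal E]_l$ show that $\mathcal E(w)=\lambda(w)w$, where $\lambda$ is a nonzero homogeneous polynomial of degree $q$. If $q=1$, then $\lambda(w)=2w^\top a'$ for some $a'$. The stencil is then exact for quadratics with center $a+a'$, a contradiction. Hence $q\ge2$.

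Choose orthonormal $w,t$ with $\lambda(w)\neq0$. Differentiating $\mathcal E$ at $w$ in the direction $t$, and taking the inner product with $t$, gives
$$(q+1)\sum_j(w^\top\omega_j')^q(t^\top\omega_j')(t^\top c_j)=\lambda(w).$$
Let $\chi$ be smooth, compactly supported, and equal to $1$ near $0$. With $s=w^\top x$, set
$$f(x)=\tfrac14L_fs^2+\epsilon\chi(s)s^q\arctan(t^\top x).$$
For small $\epsilon>0$, we have $\|\nabla^2f\|\le L_f$ and $\partial_s^2f\ge L_f/4$. Also $f=\partial_sf=0$ at $s=0$. Thus $\mathbb X^*=w^\perp$ and $(\partial_sf)^2\ge L_ff/2$, so the problem is regular. On $w^\perp$,
$$t^\top\mathcal Df(y)=\frac{\epsilon\lambda(w)}{(q+1)(1+(t^\top y)^2)},$$
which gives (12).

Now suppose that $\sum_k\delta_k^q=\infty$ and $\boldsymbol x_k$ converges. Since $d(z_k)\to0$, we have $z_k'\to\iota(y^*)$ for some $y^*\in\mathbb X^*$. For large $k$, Lemma 4 applies with $\mathcal K=\{y^*\}$, and $y_k=\Pi z_k'\to y^*$. Here $G=I_p$ and $Pt=t$, so (9) and (11) give
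$$t^\top(y_{k+1}-y_k)=-\eta\delta_k^q\big(t^\top\mathcal Df(y^*)+o(1)\big)+\mathcal O\big(\delta_k-\delta_{k+1}+d(z_k')^2+\|\boldsymbol e_k\|^2\big).$$
By (6) and (11), the sum of the last terms up to $k$ is
$$\mathcal O\Big(1+\sum_{j\le k}\delta_j^{2q}\Big)=o\Big(\sum_{j\le k}\delta_j^q\Big).$$
By (12), $|t^\top y_k|\to\infty$, a contradiction. ∎

### C. Proof of Theorem 2

Write $z_{k+1}=Tz_k-\eta(\boldsymbol e_k,0)$ and $y_k=\Pi z_k$. Suppose that $z_k$ is within $\varrho$ of $\iota(\mathcal K)$, and that $\varrho$ and $\delta_k$ are small. Taylor's theorem and (8) give
$$e_{i,k}=\tfrac12\delta_k\operatorname{dg}\nabla^2f_i(y_k)+\mathcal O(\delta_k^2+\delta_kd_k).$$
Substitution in (9) yields
$$y_{k+1}=y_k+\eta\delta_kb(y_k)+\mathcal O(\delta_k^2+d_k^2).\tag{13}$$

(i) By (1) and (5), $d_k\le C\varepsilon$ for all $k$. If $\tau_{k+1}\le S$, then $\sum_{j\le k}\delta_j^2\le\delta_0S/\eta$. Hence (6) gives $\sum_{j\le k}(\delta_j^2+d_j^2)\le C\varepsilon$.

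Put $\hat y_k=\varphi_{\tau_k}(y)$. These points satisfy (13) with remainder $\mathcal O(\delta_k^2)$. By (8), $\|y_0-\hat y_0\|\le C\varepsilon$.

Assume inductively that $\|z_j-\iota(\hat y_j)\|\le\varrho$ for $j\le k$, and that $\tau_{k+1}\le S$. Since $b$ is Lipschitz on compact subsets of $\mathcal M$,
$$\|y_{j+1}-\hat y_{j+1}\|\le(1+C\eta\delta_j)\|y_j-\hat y_j\|+C(\delta_j^2+d_j^2),\qquad j\le k.$$
The discrete Gronwall inequality gives $\|y_{k+1}-\hat y_{k+1}\|\le C\varepsilon$. By (8), $\|z_{k+1}-\iota(\hat y_{k+1})\|\le C\varepsilon$, with $C$ independent of $k$. Choosing $\varepsilon_0\le\varrho/C$ closes the induction.

(ii) For large $k$, (13) holds and $y_k\to y$. By (6), the remainders up to $k$ sum to $\mathcal O(1+\sum_{j\le k}\delta_j^2)=o(\tau_k)$. Summing (13) and dividing by $\tau_k\to\infty$ gives $b(y)=0$. This is the stated condition. ∎

### D. Proof of Theorem 3

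(i) Split $\mathbb R^{4m}$ into $m$ blocks of four coordinates. In block $l$, take the orthonormal basis
$$t_l=\tfrac12(1,1,-1,-1),\qquad w_{l,0}=\tfrac12(1,1,1,1),$$
$$w_{l,+}=\tfrac1{\sqrt2}(1,-1,0,0),\qquad w_{l,-}=\tfrac1{\sqrt2}(0,0,1,-1).$$
Direct calculation gives
$$t_l^\top\operatorname{dg}(w_{l,\pm}w_{l,\pm}^\top)=\pm\tfrac12,\qquad t_l^\top\operatorname{dg}(w_{l,0}w_{l,0}^\top)=0.\tag{14}$$
Put $Eu=\sum_lu_lt_l$, and write $x=Eu+\sum_rs_rw_r$, where $r$ runs over the $3m$ double indices. On $B_4$, define
$$\mu_{l,0}(u)=\frac1{20-\|u\|^2},\qquad\mu_{l,\pm}(u)=\mu_{l,0}(u)\mp2\epsilon Y_l(u).$$
For small $\epsilon>0$, each $h_r=1/\mu_r-1$ is $C^2$-close to $19-\|u\|^2$. It is therefore positive and concave on $B_4$.

The function $s^2/h$ is jointly convex and nonincreasing in $h>0$. Hence $\sum_rs_r^2/(2h_r(u))$, extended by $+\infty$ for $u\notin B_4$, is closed, proper, and convex. Its Moreau envelope is convex with a 1-Lipschitz gradient [17]. Minimizing over the $s$-variables shows that this envelope is
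$$F(u,s)=\min_{u'\in B_4}\Big\{\tfrac12\|u-u'\|^2+\tfrac12\sum_r\mu_r(u')s_r^2\Big\}.\tag{15}$$

Let $\underline\mu=\min_r\min_{B_4}\mu_r\in(0,1)$. The function $F$ vanishes on $E(B_4)$, and $F(x)\ge\frac12\underline\mu\operatorname{dist}(x,E(B_4))^2$. Convexity gives $F(x)\le\|\nabla F(x)\|\operatorname{dist}(x,E(B_4))$. Combining these yields $\|\nabla F\|^2\ge\underline\mu F/2$. Thus $f=\frac12L_fF$ is convex and coercive, satisfies Assumption 2, and has optimal set $E(B_4)$.

Next consider points near $(u^0,0)$, where $\|u^0\|<4$. Any minimizer $u'$ in (15) satisfies $\|u-u'\|\le\|s\|$. It is therefore interior and solves
$$u'-u+\tfrac12\sum_rs_r^2\nabla\mu_r(u')=0.$$
By the implicit function theorem, $u'$ is a smooth function of $(u,s)$, with $u'=u+\mathcal O(\|s\|^2)$. So $F$ is smooth there, and $F=\frac12\sum_r\mu_r(u)s_r^2+\mathcal O(\|s\|^4)$. It follows that
$$\nabla^2f(Eu)=\tfrac12L_f\sum_r\mu_r(u)w_rw_r^\top,\qquad P=EE^\top,\qquad G=I.$$
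By (14),
$$t_l^\top\operatorname{dg}\nabla^2f(Eu)=\tfrac14L_f(\mu_{l,+}-\mu_{l,-})=-\epsilon L_fY_l(u).$$
Hence $b(Eu)=\kappa EY(u)$ with $\kappa=\epsilon L_f/2$.

Part (ii) uses the following lemma, which does not require identical costs.

**Lemma 5.** *Suppose that Assumptions 1–3 hold and $\mathbb X^*=E(B_4)$. For $\|u\|<4$, suppose that $Eu\in\mathcal M$ and $b(Eu)=EW(u)$, where $W$ is smooth and vanishes outside $B_1$. Let $\Phi_\tau$ be the flow of $W$, and let $\delta_k=\delta_0/(k+1)$ with $\delta_0$ small. Then there is a continuous map $\Theta:B_2\to\mathbb R^m$ with $\|\Theta(u)-u\|\le C\delta_0^2$, such that the run from $\iota(Eu)$ satisfies*
$$\|z_k-\iota(E\Phi_{\tau_k}(\Theta(u)))\|\le C\delta_0(k+1)^{-1/2}.$$
*The constant $C$ is independent of $u$ and $\delta_0$.*

*Proof:* Since $d_0=0$, (1) and (5) give $d_k\le C\delta_k$. Use Lemma 4 with $\mathcal K=E(B_3)$, and write $\Pi z_k=Eu^k$.

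Assume inductively that $u^j\in B_3$ and $\|z_j-\iota(Eu^j)\|\le\varrho$ for $j\le k$. Then (13) gives
$$\|u^{j+1}-\Phi_{\eta\delta_j}(u^j)\|\le C\delta_j^2,\qquad j\le k.\tag{16}$$
The flow preserves $\max\{1,\|u\|\}$, so $\|u^{k+1}\|\le2+C\delta_0^2\le3$. By (8), $\|z_{k+1}-\iota(Eu^{k+1})\|\le C\delta_{k+1}\le\varrho$. Thus these bounds hold for all $k$.

Let $\ell$ be a Lipschitz constant of $W$, and require $\ell\eta\delta_0\le1/4$. Since $\tau_{k+1}\le\eta\delta_0(1+\ln(k+1))$, the maps $\Phi_\tau$ with $|\tau|\le\tau_{k+1}$ have Lipschitz constant at most $2(k+1)^{1/4}$. For $\check u^k=\Phi_{-\tau_k}(u^k)$, (16) gives
$$\|\check u^{k+1}-\check u^k\|\le C\delta_0^2(k+1)^{-7/4}.$$
Hence $\check u^k$ converges uniformly in $u\in B_2$ to a continuous limit $\Theta(u)$, and
$$\|\check u^k-\Theta(u)\|\le C\delta_0^2(k+1)^{-3/4}.$$
Taking $k=0$ gives the bound on $\Theta$. Applying $\Phi_{\tau_k}$ gives $\|u^k-\Phi_{\tau_k}(\Theta(u))\|\le C\delta_0^2(k+1)^{-1/2}$. Together with $\|z_k-\iota(Eu^k)\|\le C\delta_k$, this proves the lemma. ∎

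(ii) Apply Lemma 5 with $W=\kappa Y$. For $u\in B_1$ and small $\delta_0$, the continuous map $u'\mapsto u+u'-\Theta(u')$ sends $B_2$ into itself. Brouwer's theorem gives $u'$ with $\Theta(u')=u$. The required initial state is $\iota(Eu')=(\mathbf 1\otimes Eu',0)$. ∎

### E. Proof of Corollary 1

In each part, we specify $Y$ on a ball smaller than $B_1$, cut it off smoothly, and take $f$ from Theorem 3.

(i) Let $Y(u)=(\frac14-\|u\|^2)u+(-u_2,u_1)$ on $B_{3/4}\subset\mathbb R^2$. Let $\Gamma$ be the circle $\|u\|=\frac12$. The annulus $\mathcal A=\{\operatorname{dist}(u,\Gamma)\le\frac14\}$ is forward invariant. On it, the distance to $\Gamma$ decays at rate at least $3/16$. In time $2\pi$, the flow therefore makes a full turn and at least halves this distance.

Set $S=4\pi/\kappa$. For small $\delta_0$, choose $0=k_0<k_1<\cdots$ with $\tau_{k_{j+1}}-\tau_{k_j}\in[S/2,S]$. Let $\iota(Eu^j)$ be a point of $\mathcal Z^*$ nearest to $z_{k_j}$, and put $\varepsilon_j'=\delta_{k_j}+d_{k_j}$. By (5), $\varepsilon_j'\to0$ and $\sup_j\varepsilon_j'\le C(\delta_0+d_0)$.

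If $u^j\in\mathcal A$, Theorem 2(i) with $\mathcal K=E(\mathcal A)$ gives
$$\operatorname{dist}(u^{j+1},\Gamma)\le\tfrac12\operatorname{dist}(u^j,\Gamma)+C\varepsilon_j'.$$
For $z_0$ near $\iota(E\Gamma)$ and small $\delta_0$, induction keeps all $u^j$ in $\mathcal A$, and their distance to $\Gamma$ tends to zero. In each window, the iterates follow a full turn, with error and step length tending to zero. Their accumulation set is thus $E\Gamma$.

(ii) Let $\Omega$ be the given set. For each $j$, connectedness gives a finite chain in $\Omega$ that is $1/j$-dense and has steps shorter than $1/j$. Choose each chain to start where the previous one ends. Joining the points and smoothing gives a smooth curve $\gamma:(0,1)\to B_{1/2}$ whose accumulation set as $s\downarrow0$ is $\Omega$.

Using a partition of unity with small enough coefficients, choose a smooth $h>0$ such that $h$, $h\gamma'$, and all their derivatives tend to zero as $s\downarrow0$. On $B_{3/4}\subset\mathbb R^{m+1}$, let $Y(u,s)=-h(s)(\gamma'(s),1)$ for $s>0$, and $Y=0$ otherwise. The orbit from $(\gamma(\frac12),\frac12)$ follows the graph of $\gamma$ and has accumulation set $\Omega\times\{0\}$. Since $\tau_{k+1}-\tau_k\to0$, the claim follows from Theorem 3(ii).

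(iii) The pseudoinverses of the two Laplacians $L_1,L_2$ differ. Choose $\varsigma\in\mathbb R^n$ with $\sum_i\varsigma_i=0$ and $|\varsigma_i|\le L_f/2$ such that the numbers $\gamma_j=\varsigma^\top L_j^\dagger\varsigma/(n\beta^2)$ differ. Label the graphs so that $\gamma_1<\gamma_2$. Assumption 3 gives $\gamma_2\le1/8$.

Choose $\lambda$ strictly between $(1-\gamma_1)^{-1}$ and $(1-\gamma_2)^{-1}$. On $B_{1/2}\subset\mathbb R^2$, let
$$Y(u)=\begin{pmatrix}1&-2\\2&-\lambda\end{pmatrix}u-16\|u\|^2u.$$
Set $f_i(x)=f(x)+\frac12\varsigma_i(t_1^\top x)^2$. These costs have average $f$. They satisfy Assumption 2 because $\nabla f$ is $L_f/2$-Lipschitz. By (4), on graph $j$, Lemma 5 applies with
$$W=\kappa\operatorname{diag}\big((1-\gamma_j)^{-1},1\big)Y.$$

The Jacobian $DW(0)$ has positive determinant and trace $\kappa((1-\gamma_j)^{-1}-\lambda)$. The origin is thus a sink for $j=1$ and a source for $j=2$. It is the only equilibrium in $B_{1/2}$, because the matrix defining $Y$ has no real eigenvalue.

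The ellipse $(1-\gamma_j)u_1^2+u_2^2\le1/9$ lies in $B_{1/2}$. It is forward invariant, since $u^\top Y(u)\le\|u\|^2-16\|u\|^4<0$ on its boundary.

Take $u=(0,r)$ with $r>0$ small, so that $\iota(Eu)=(\mathbf 1\otimes Eu,0)$. For small $\delta_0$, the point $\Theta(u)$ is nonzero and near the origin for both graphs. Its orbit converges for $j=1$. For $j=2$, it stays in the ellipse and cannot converge, because the only equilibrium there is a source. Lemma 5 transfers both conclusions to the iterates. ∎

### F. Proof of Theorem 4

(i) Let $A(z)=DT(z)$, viewed as an operator on $\mathcal Z$, and let $U(z)=-\frac\eta2(\operatorname{col}_i(\operatorname{dg}\nabla^2f_i(x_i)),0)$. Both are bounded and globally Lipschitz. Taylor's theorem gives
$$z_{k+1}=Tz_k+\sigma_kU(z_k)+\mathcal O(\delta_k^2).$$
By (1) and (6), $\sum_kd_k^2<\infty$.

We first show that $I+A(z)$ is uniformly invertible near $\mathcal Z^*$. For $z^*\in\mathcal Z^*$, (7) gives $\|T^{k+1}z-T^kz\|\le C\theta^k\|z-z^*\|$. Differentiating at $z^*$ gives $\|A^k(A-I)\|\le C\theta^k$ for $A=A(z^*)$, uniformly in $z^*$. Therefore
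$$(I+A)^{-1}=\tfrac12\Big(I-\sum_{k\ge0}(-A)^k(A-I)\Big)$$
exists and is uniformly bounded on $\mathcal Z^*$. Since $A(\cdot)$ is Lipschitz, the same holds wherever $d(z)$ is small enough.

For large $k$, define
$$R_k=-(I+A(z_k))^{-1}U(z_k),\qquad\tilde z_k=z_k-\sigma_kR_k.$$
The vectors $R_k$ are bounded. The resolvent identity gives
$$\|R_{k+1}-R_k\|\le C\|z_{k+1}-z_k\|\le C(d_k+\delta_k).$$
Since $T\tilde z_k=Tz_k-\sigma_kA(z_k)R_k+\mathcal O(\delta_k^2)$ and $U(z_k)+A(z_k)R_k=-R_k$, we obtain
$$\tilde z_{k+1}-T\tilde z_k=-\sigma_kR_k-\sigma_{k+1}R_{k+1}+\mathcal O(\delta_k^2).$$
The signs alternate, so the right side has norm at most $C(\delta_k-\delta_{k+1}+\delta_k^2+d_k^2)$. This is summable. By Lemma 3, $\tilde z_k$ converges to a point of $\mathcal Z^*$, and $z_k$ has the same limit.

(ii) Let $w=(1,-1,2,0,\dots,0)$ and $t=(-3,-1,1,0,\dots,0)$. The sum $\sum_l[t]_l[w]_l^j$ equals $0$, $0$, and $6$ for $j=1,2,3$, respectively.

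Choose a smooth $g$ with $g(s)=\mu(s^2+s^3)$ near $0$, where $\mu>0$ is small. Require that $0<g''\le L_f/6$ and that $g''$ be constant outside a compact set. Then $f_i(x)=g(w^\top x)$ defines a regular convex problem.

By (1) and (5), $w^\top x_{i,k}\to0$. For large $k$, all samples thus lie where $g$ is cubic, and $t^\top\hat\nabla f_i(x_{i,k},\sigma_k)=6\mu\sigma_k^2$ exactly. Averaging the updates gives
$$t^\top\bar x_{k+1}=t^\top\bar x_k-6\mu\eta\sigma_k^2.$$
Hence $t^\top\bar x_k\to-\infty$. ∎
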